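# The Cost of Local Computation without Filling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generic local computation works on covering join trees whose nodes are not filled. Database methods do fill the nodes, with copies of the factors, which requires idempotency. This paper determines, up to a constant factor in the exponent, what is lost by not filling. Computations are expressions in combination and marginalization, and their cost is the largest number of tuples in an intermediate result. For $m$ relations of at most $N$ tuples and fixed hypertree width $k\ge2$, the best computation valid in all valuation algebras has worst-case cost $N^{\Theta(k\log m)}$, whereas filling gives $N^{O(k)}$. If each relation may occur $r$ times in the expression, the exponent is $\Theta(k\log(m/r))$ as $m/r\to\infty$. For fixed fractional hypertree width $k\ge7$ and $n$ variables and factors, the worst-case exponent of generic computation is $\Theta(k\log^2n)$. The lower bounds allow combinations with any number of arguments, and expressions chosen with knowledge of the data.

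**Contents**

1. Introduction
2. Valuation Algebras and Plans
3. Local Computation on Hypertree Decompositions
4. Lower Bounds
5. Conclusion

## 1 Introduction

The axioms of (Shenoy & Shafer, 1990) reduce inference in many formalisms to message passing on a join tree. Traditionally, each node is first *filled*: a neutral element extends its content to the whole node label. It was shown in (Pouly *et al.*, 2011) that this step can be omitted. One motivation is the relational algebra over infinite frames, where neutral elements are infinite. That paper also observes that database theory fills nodes by another device, which relies on idempotency. The costs of the two approaches are not compared there.

For $m$ relations with at most $N$ tuples, filling with copies gives intermediate results of size $N^{O(k)}$, where $k$ is the hypertree width (Gottlob *et al.*, 2002) or even the fractional hypertree width (Grohe & Marx, 2014). We ask whether a better join tree, a better assignment of factors or an entirely new generic architecture can achieve the same. Within the model of Section 2.3, the answer is negative.

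- For fixed hypertree width $k\ge2$, the optimal worst-case exponent of $N$ lies between $(k-1-o(1))\log_3m$ and $(k+o(1))\log_2m$. The upper bound comes from a new algorithm that is valid in every valuation algebra.
- If each relation may occur $r$ times, the same bounds hold with $m/r$ in place of $m$. A bounded exponent therefore requires, in the worst case, linearly many occurrences of some factor.
- For fixed fractional hypertree width $k\ge7$, the optimal worst-case exponent of generic computation is $\Theta(k\log^2n)$, where $n$ counts variables and factors.

The lower bounds apply to the Shenoy-Shafer, Lauritzen-Spiegelhalter, HUGIN and idempotent architectures of (Pouly *et al.*, 2011) on every covering join tree, because each of them begins with the generic collect algorithm.

The closest earlier result is due to (Atserias *et al.*, 2013). They give queries of fractional edge cover number at most two on which binary join plans without projections cost $N^{\Omega(\log n)}$. They also prove that bounded fractional edge cover number never forces more than a logarithmic exponent. Their example has unbounded hypertree width, and it is solved cheaply by one multiway join. In (Ganian *et al.*, 2019) it is shown that adding projections does not suffice for bounded fractional edge cover number when each relation is used once, and that linear join orders can be arbitrarily worse than bushy ones. Width measures for plans without copies appear in (Huang & Wu, 2022) and (Jiang *et al.*, 2026); the latter prove that plans of width one exist exactly for acyclic queries. We know of no earlier superpolynomial lower bound at bounded hypertree width, and of none with a superlogarithmic exponent at bounded fractional hypertree width.

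Several tools are borrowed. Relations with at most one nonzero coordinate and variables indexed by subsets come from (Atserias *et al.*, 2013). Lemma 3 is the canonical database argument of (Chandra & Merlin, 1977). Lemma 6 adapts the three-branch argument of graph searching (Parsons, 1978; Ellis *et al.*, 1994). The traversal in Section 3 follows the idea behind the logarithmic bound on pathwidth in terms of treewidth (Korach & Solel, 1993). The new element in the lower bounds is a single additional factor. It raises the width by at most one, yet forces every cheap computation to be nearly sequential.

Section 2 fixes the model of computation. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

## 2 Valuation Algebras and Plans

### 2.1 Axiomatic

We use the system of (Pouly *et al.*, 2011). Each valuation $\phi$ has a finite set of variables $d(\phi)$ as its domain. There is a combination $\phi\otimes\psi$ and, for $x\subseteq d(\phi)$, a marginal $\phi^{\downarrow x}$. The axioms are:

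- (A1) Combination is associative and commutative.
- (A2) $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$.
- (A3) $d(\phi^{\downarrow x})=x$.
- (A4) $(\phi^{\downarrow y})^{\downarrow x}=\phi^{\downarrow x}$ for $x\subseteq y\subseteq d(\phi)$.
- (A5) $(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z\cap d(\psi)}$ for $d(\phi)\subseteq z\subseteq d(\phi)\cup d(\psi)$.
- (A6) $\phi^{\downarrow d(\phi)}=\phi$.

By Lemma 2 of that paper, we may assume an identity element $e$ with empty domain. An algebra is *idempotent* if $\phi\otimes\phi^{\downarrow x}=\phi$ always holds.

### 2.2 Sparse Potentials

Let every variable have the frame $\{0,1,2,\dots\}$. A *sparse potential* on $s$ is a map with finite support from the configurations of $s$ to a commutative semiring with zero and unit. Combination is pointwise multiplication, and marginalization is summation. The *size* of a potential is the cardinality of its support.

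The Boolean semiring yields the idempotent algebra of finite relations under join and projection. In any semiring, the support of a combination or marginal is contained in the join or projection of the supports. For the nonnegative reals, equality holds.

### 2.3 Plans

A knowledgebase $\phi_1,\dots,\phi_m$ with $d(\phi_i)=s_i$ has the hypergraph $H=(s_1,\dots,s_m)$. For a query $x\subseteq s_1\cup\dots\cup s_m$, the task is to compute

$$(\phi_1\otimes\dots\otimes\phi_m)^{\downarrow x}.\tag{2.1}$$

**Definition 1** *A* plan *is an expression tree. Its leaves carry symbols $\phi_i$ or $e$. Its inner vertices are marginalizations, or combinations of two or more arguments.*

- *Its* multiplicity *is the largest number of leaves carrying the same $\phi_i$.*
- *Its* cost *on a knowledgebase of sparse potentials is the largest size of the value of a subplan.*
- *It is* correct *in an algebra if it evaluates to (2.1) for all factors with the domains $s_i$.*
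- *It is* generic *if it is correct in every valuation algebra.*

Subplans are identified with their positions in the tree. Each subplan $\sigma$ has a domain $d(\sigma)$, given by (A2) and (A3). A computation that reuses stored results is unfolded into a tree. This does not change its cost, and multiplicity is counted after unfolding. A combination is charged only for the size of its result, so our lower bounds do not depend on how combinations are implemented.

**Lemma 1** *A generic plan has exactly one leaf for each factor.*

*Proof.* Let $\phi_i$ be the real potential with value $c_i>0$ at the all-zero configuration and value zero elsewhere. A plan with $r_i$ leaves $\phi_i$ returns $\prod c_i^{r_i}$ at the all-zero configuration. This equals $\prod c_i$ for all positive $c_i$ only if every $r_i$ is one. □

The *exponent of $H$ for multiplicity $r$* is the infimum of all $t$ with the following property. For some constant $C$ and all $N$, every knowledgebase of relations of size at most $N$ on $H$ admits a plan for the query $\emptyset$ that is correct for relations, has multiplicity at most $r$ and costs at most $CN^t$. The *generic exponent* is defined in the same way with generic plans. In both cases the plan may depend on the data.

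## 3 Local Computation on Hypertree Decompositions

### 3.1 Join Trees and Guards

A *covering join tree* for $H$ is a tree $T$ with sets of variables $\lambda(v)$ as labels. Every $s_i$ lies in some label, and the nodes whose labels contain a given variable form a connected set (the running intersection property). Our trees are rooted, and parents are nearer to the root than their children. We write $T_v$ for the subtree rooted at $v$, and $\lambda(U)$ for the union of the labels in a node set $U$.

**Definition 2** (Gottlob *et al.*, 2002) *A* hypertree decomposition of width at most $k$ *is a covering join tree with a set $g(v)$ of at most $k$ indices at each node, called its* guards*, such that*

$$\lambda(v)\subseteq\bigcup_{i\in g(v)}s_i\qquad\text{and}\qquad s_i\cap\lambda(T_v)\subseteq\lambda(v)\ \text{ for all } i\in g(v).\tag{3.1}$$

The least possible $k$ is the *hypertree width*. Omitting the second condition gives the *generalized hypertree width*. The *fractional hypertree width* is at most $k$ if, in some covering join tree, each label has a fractional cover of weight at most $k$. Such a cover assigns nonnegative weights to the $s_i$ so that every variable of the label receives total weight at least one.

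Fix a hypertree decomposition of width at most $k$ whose root label contains $x$. Assign $\phi_i$ to the highest node $a(i)$ whose label contains $s_i$. The second condition in (3.1) gives

$$i\in g(u)\ \text{ and }\ a(i)\in T_u\quad\Longrightarrow\quad a(i)=u.\tag{3.2}$$

### 3.2 Descent Algorithm

The collect algorithm moves towards the root, so it may process a node long before the guards of that node have been combined in. We move a single valuation away from the root instead. The algorithm has an integer parameter $r\ge1$.

**Choice of the filled nodes.** Put $W=m/r+k+1$ and define weights from the leaves upwards. The weight $w(v)$ is the number of factors assigned to $v$, plus $k+1$ for each filled child, plus $w(c)$ for each other child $c$. A node other than the root is called

- *filled* if $w(v)>W$,
- *small* if $w(v)\le k$,
- *ordinary* otherwise.

The weight of the root is $m-\sum_{v\text{ filled}}(w(v)-k-1)\ge0$, and each summand exceeds $m/r$. Hence at most $r-1$ nodes are filled. Every ancestor of a filled node has weight at least $k+1$. The subtree of a small node therefore contains no filled node and carries at most $k$ factors.

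For each filled node $b$, add the *copies* $\phi_i^{\downarrow s_i\cap\lambda(b)}$, $i\in g(b)$, to the knowledgebase and assign them to $b$. In an idempotent algebra this does not change (2.1). For $r=1$ nothing is added.

The *leading factors* of a filled node are its copies. The leading factors of any other node $v$ are the $\phi_i$ with $i\in g(v)$ and $a(i)=v$. Each node has at most $k$ of them. They cover the label of the node if it is filled, and by (3.2) also if it is the root.

**Absorption.** For a set $S$ of factors of the enlarged knowledgebase, let $\delta(S)$ consist of the variables of $S$ that also occur in $x$ or in a factor outside $S$. Put $[S]=(\bigotimes S)^{\downarrow\delta(S)}$ and $[\emptyset]=e$. For disjoint $S$ and $S'$, the shared variables lie in $\delta(S)\cap\delta(S')$. Two applications of (A5), together with (A4), give

$$[S]\otimes[S']=\Big(\bigotimes(S\cup S')\Big)^{\downarrow\delta(S)\cup\delta(S')}.\tag{3.3}$$

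Since $\delta(S\cup S')\subseteq\delta(S)\cup\delta(S')$, one more marginalization yields $[S\cup S']$. We say that $S$ *absorbs* $S'$.

**Traversal.** Let $S_v$ be the set of factors assigned to $T_v$. For a small node $v$, compute $[S_v]$ by absorbing its factors one at a time.

Now let $b$ be filled or the root. Let $B$ consist of $b$ and all nodes reached from $b$ by descending through ordinary nodes only. Start with $S=\emptyset$ and visit $B$ in depth-first preorder, taking children in order of nondecreasing weight. At a node $v$, absorb one after another:

1. the leading factors of $v$;
2. the other factors assigned to $v$;
3. the sets $S_c$ for the children $c\notin B$.

The children in step 3 are small or filled, and $[S_c]$ is computed recursively. The traversal ends with $[S_b]$.

**Theorem 1** *Suppose $H$ has $m$ domains and a hypertree decomposition of width at most $k$ whose root label contains $x$. The descent algorithm gives a plan of multiplicity at most $r$. It is correct in every idempotent valuation algebra, and it is generic if $r=1$. On sparse potentials of size at most $N$, its cost is at most*

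$$N^{\,k\left(\log_2\left(1+\frac{m}{kr}\right)+3\right)}.\tag{3.4}$$

The proof rests on a description of the variables retained during a traversal. Fix $v\in B-\{b\}$. A proper ancestor of $v$ in $B$ is *pending* if it has a child in $B$ that is visited after $v$. Let $P$ consist of $b$, the parent of $v$ and the pending nodes.

**Lemma 2**

1. *$|P|\le2+\log_2(1+m/(kr))$.*
2. *Just before the visit to $v$, we have $\delta(S)\subseteq\lambda(P)$, and $\lambda(P)$ is covered by the domains of at most $k|P|$ members of $S$.*
3. *After step 1 at $v$, the set $\lambda(P\cup\{v\})$ is covered by the domains of at most $k(|P|+1)$ members of $S$.*

*Proof.* Below $b$, the weights along the path to $v$ do not increase and lie between $k+1$ and $W$. After a pending node other than $b$ the weight is at least halved, because a later sibling is at least as heavy. So there are at most $\log_2(W/(k+1))$ such nodes. This proves the first claim.

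Call $c\in B$ *waiting* if its parent is visited before $v$ but $c$ is not. Thus $v$ is waiting, and the parent of every waiting node lies in $P$. Just before the visit to $v$, the set $S$ consists of the factors assigned to $T_b$ outside the subtrees of waiting nodes. A path from the node of such a factor to a waiting subtree, to the outside of $T_b$ or to the root meets $P$. The running intersection property gives $\delta(S)\subseteq\lambda(P)$.

For the two covering claims, let $Q=P$ or $Q=P\cup\{v\}$, respectively. Take $X\in\lambda(Q)$, and let $u$ be the highest node of $Q$ with $X\in\lambda(u)$. If $u=b$, a leading factor of $b$ contains $X$. Otherwise $X\notin\lambda(b)$, and we choose $i\in g(u)$ with $X\in s_i$. It suffices to show that $\phi_i\in S$.

The running intersection property gives $a(i)\in T_b$. If $a(i)\in T_u$, then $\phi_i$ is a leading factor of $u$ by (3.2), and it has been absorbed. So suppose that $a(i)\notin T_u$ and $\phi_i\notin S$. Then $a(i)\in T_c$ for a waiting node $c$ with parent $u'\in P$. Since $a(i)\notin T_u$, the node $u'$ is a proper ancestor of $u$, and $u\notin T_c$. The path from $u$ to $a(i)$ passes through $u'$. Hence $X\in\lambda(u')$, contrary to the choice of $u$. □

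*Proof of Theorem 1.* Correctness follows from (3.3). Each $\phi_i$ occurs once as itself and at most once per filled node, so the multiplicity is at most $r$.

Copies have size at most $N$. Every further intermediate result is a marginal of the combination of some set of factors. If its domain is covered by $p$ of these factors, it has size at most $N^p$. Computations for small nodes therefore cost at most $N^k$.

Everything absorbed at a node $v$ has its domain in $\lambda(v)$. During the visit to $b$, all domains are thus covered by the leading factors absorbed so far. For $v\ne b$, the domains in step 1 lie in the union of $\lambda(P)$ and the domains of at most $k$ newly absorbed factors. In steps 2 and 3 they lie in $\lambda(P\cup\{v\})$. By Lemma 2, at most $k(|P|+1)$ absorbed factors suffice for a cover in both cases. This gives (3.4). □

For $r\ge m/k$ the cost is at most $N^{4k}$. The same cost is attainable for nonnegative real potentials if division is admitted. One replaces each copy $\psi$ by $\psi\otimes\psi^{-1}$, the indicator of its support, which leaves (2.1) unchanged. These are the indicator projections of (Abo Khamis *et al.*, 2016).

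## 4 Lower Bounds

Throughout this section the query is $\emptyset$, and $\tau$ is a plan that is correct for relations.

### 4.1 Principal Leaves and Independent Sets

A plan with repeated factors may eliminate a variable early in some occurrences. It cannot do so in all of them.

**Lemma 3** *One leaf for each factor can be declared* principal *so that the following holds. If a subplan $\sigma$ contains the principal leaf of $\phi_i$ but not that of $\phi_j$, then $s_i\cap s_j\subseteq d(\sigma)$.*

*Proof.* Number the subplans and use these numbers as values of variables. For $X\in d(\sigma)$, let $z_\sigma(X)$ be the highest subplan reached by climbing from $\sigma$ while $X$ stays in the domain. If $\sigma$ is an argument of $\sigma'$, then $z_\sigma$ and $z_{\sigma'}$ agree on their common variables.

Interpret $\phi_i$ as the relation consisting of the configurations $z_o$ of all leaves $o$ carrying $\phi_i$. By induction, the value of every subplan $\sigma$ contains $z_\sigma$. So the value of $\tau$ is nonempty, and by correctness the join of all relations contains some configuration $z$. Choose as principal leaf of $\phi_i$ a leaf $o_i$ with $z_{o_i}=z^{\downarrow s_i}$.

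For $X\in s_i\cap s_j$, the subplan $z(X)$ contains both $o_i$ and $o_j$. Hence $\sigma$ lies on the path from $o_i$ to $z(X)$, and $X\in d(\sigma)$. □

All our examples use the same data. For $q\ge1$, let

$$R_i=\{z\in\{0,\dots,q-1\}^{s_i}: z\text{ has at most one nonzero coordinate}\}.\tag{4.1}$$

If all domains have at most $n$ variables and $q=\lceil N/n\rceil$, then $|R_i|\le1+(q-1)n\le N$. Every tuple extends by zeros to a tuple of the full join. The knowledgebase is thus *globally consistent*, and removing dangling tuples beforehand has no effect.

Call $Y\subseteq d(\sigma)$ *independent in $\sigma$* if no factor occurring in $\sigma$ contains two variables of $Y$. From now on, $t$ denotes the largest cardinality of an independent set in any subplan of $\tau$.

**Lemma 4** *On the relations (4.1), the plan $\tau$ costs at least $q^t$.*

*Proof.* Let $Y$ be independent in $\sigma$. Assign arbitrary values below $q$ to $Y$, and zero to all other variables. This assignment satisfies every leaf of $\sigma$. By induction, its restriction to $d(\sigma)$ belongs to the value of $\sigma$. The $q^{|Y|}$ restrictions are distinct. □

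The same cost arises for nonnegative real potentials with the supports (4.1).

### 4.2 Tree-Shaped Knowledgebases

Let $T$ be the complete ternary tree of height $h\ge1$, which has $3^h$ leaves. Give each node $v$ a *group* $F_v$ of $\ell$ indices, and let $F$ be the disjoint union of the groups.

**Definition 3** *An* $(h,\ell)$-hypergraph *has domains $s_i$ for $i\in F\cup\{0\}$, with two kinds of variables.*

- *For each $i\in F$ there is a variable $A_i$, which occurs exactly in $s_0$ and $s_i$.*
- *All other variables are* links*. Each link belongs to one edge $uv$ of $T$ and occurs only in domains indexed by $F_u\cup F_v$.*

*Every nonempty proper subset of $F$ is required to share a link with its complement in $F$.*

Let $\tau$ be a plan for such a hypergraph; clearly $t\ge1$. Write $S(\sigma)$ for the set of $i\in F$ whose principal leaf lies in $\sigma$. Call $\sigma$ *marked* if it contains a leaf $\phi_0$, principal or not. Little can be prepared without $\phi_0$:

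**Lemma 5** *The unmarked arguments of any subplan $\sigma$ together contain at most $8\ell t^2$ principal leaves.*

*Proof.* Let $\sigma'$ be unmarked. By Lemma 3, the variables $A_i$ with $i\in S(\sigma')$ lie in $d(\sigma')$. They are independent in $\sigma'$, so $|S(\sigma')|\le t$. This settles the case where $\sigma$ is a marginalization, and the case where one unmarked argument has $S(\sigma')=F$.

Otherwise, consider the edges of $T$ that have a link in $d(\sigma)$. Links taken from pairwise disjoint edges are independent. The edges of $T$ split into four matchings, so there are at most $4t$ such edges. Hence at most $8\ell t$ factors have a link in $d(\sigma)$.

By Definition 3 and Lemma 3, each nonempty $S(\sigma')$ has a member with a link in $d(\sigma')\subseteq d(\sigma)$. The sets $S(\sigma')$ of different arguments are disjoint. So at most $8\ell t$ of the unmarked arguments contain a principal leaf, and each contains at most $t$. □

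The next lemma says that a slowly growing set must at some moment cut the tree in many places. Suppose each node carries $p\ge1$ tokens. A set $Z$ of tokens *splits* a set $U$ of nodes if at least $p$ tokens on $U$ belong to $Z$ and at least $p$ do not.

**Lemma 6** *On a complete ternary tree of height $h$, let $\emptyset=Z_0\subseteq\dots\subseteq Z_J$ end with the set of all tokens. Suppose that each step adds at most $\beta$ tokens, where $\beta\ge1$ is an integer. Then some $Z_j$ splits at least $h-\log_3\beta$ pairwise disjoint connected sets of nodes.*

*Proof.* Put $h_0=\lfloor\log_3\beta\rfloor+1$. If $h_0>h$, there is nothing to prove. We show by induction on $i$ that, in every complete subtree of height $h_0+i$, some $Z_j$ splits $i+1$ disjoint connected sets. The case $i=h-h_0$ is the lemma.

A subtree of height $h_0$ has at least $\beta+1$ nodes, hence at least $2p+\beta-1$ tokens. The first $Z_j$ containing at least $p$ of them contains at most $p+\beta-1$. It therefore splits the subtree.

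For the induction step, let the three child subtrees $T_1,T_2,T_3$ satisfy the claim at times $j_1\le j_2\le j_3$. Then $Z_{j_2}$ contains at least $p$ tokens of $T_1$ and misses at least $p$ tokens of $T_3$. So it splits the connected set formed by $T_1$, $T_3$ and their common parent. This set is disjoint from the sets split inside $T_2$. □

### 4.3 Hypertree Width

**Theorem 2** *Let $k\ge2$ and $m\ge4k$. There is a hypergraph with at most $m$ domains and hypertree width at most $k$, in which every variable occurs in exactly two domains, with the following property. For every $N\ge m$, it carries a globally consistent knowledgebase of relations of size at most $N$ on which every plan for $\emptyset$ that is correct for relations and has multiplicity at most $r\le m/3$ costs at least*

$$(N/m)^{(k-1)\left(L-5\log_3(3kL)\right)},\qquad L=\log_3(m/r).\tag{4.2}$$

*In particular, (4.2) holds with $r=1$ for every generic plan.*

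*Proof.* Put $\ell=k-1$, and let $h$ be maximal with $1+\ell(3^{h+1}-1)/2\le m$. Then $h\ge1$ and $3^h>2m/(9\ell)$.

Let $\Gamma$ be the bipartite graph on $F$ that joins $i\in F_u$ and $j\in F_v$ whenever $uv$ is an edge of $T$. For each edge $ij$ of $\Gamma$, introduce a link occurring exactly in $s_i$ and $s_j$. This is an $(h,\ell)$-hypergraph whose domains have fewer than $m$ variables. Take $g(v)=F_v\cup\{0\}$ and $\lambda(v)=\bigcup_{i\in g(v)}s_i$. Each $A_i$ lies in all labels, and each link in two adjacent labels. So this is a hypertree decomposition of width $k$.

We use the relations (4.1) with $q=\lceil N/m\rceil$. By Lemma 4, it remains to bound $t$ from below.

An edge of $\Gamma$ is *cut by $\sigma$* if exactly one of its ends lies in $S(\sigma)$. By Lemma 3, the links of a matching of cut edges are independent in $\sigma$. Such a matching therefore has at most $t$ edges. By König's theorem, the cut edges have a vertex cover $C(\sigma)$ of size at most $t$.

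Put $D=\lceil\log_3(2rt)\rceil$. We claim that

$$t\ \ge\ \ell\big(h-D-\log_3(8\ell t^2)\big).\tag{4.3}$$

This is trivial for $D\ge h$, so assume $D<h$.

*Decomposition into chains.* The marked subplans form a tree with at most $r$ leaves. Call a marked subplan a *start* if it is a leaf or has at least two marked arguments. There are at most $2r-1$ starts. From each start, climb until just below the next start, or up to $\tau$ if there is none. This partitions the marked subplans into chains. The plan $\tau$ is the top of a chain, and so is every marked argument of a start.

*Choice of one chain.* The covers $C(\rho)$ of all tops $\rho$ contain fewer than $2rt$ vertices in total. Among the $3^D$ complete subtrees of height $h-D$, there is hence one, $T'$, whose groups avoid all these covers. Let $F'$ be the union of its groups. The graph $\Gamma[F']$ is connected, and no top cuts any of its edges. So for each top $\rho$, the set $S(\rho)$ either contains $F'$ or is disjoint from it.

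Choose a lowest top with $S(\rho)\supseteq F'$, and let $\sigma_1,\dots,\sigma_J=\rho$ be its chain. Put $Z_0=\emptyset$ and $Z_j=S(\sigma_j)\cap F'$. The marked arguments of $\sigma_1$ are lower tops and contribute nothing to $Z_1$. By Lemma 5, every step adds at most $8\ell t^2$ elements. Apply Lemma 6 to $T'$, with the indices as tokens and $p=\ell$. It gives a subplan $\sigma$ such that $S(\sigma)$ splits at least $h-D-\log_3(8\ell t^2)$ disjoint connected node sets.

*Counting cut edges.* Let $U$ be one of these sets, and let $\Gamma_U$ be the subgraph induced by its groups. The set $U$ has at least two nodes. After deleting fewer than $\ell$ vertices from $\Gamma_U$, every group is still nonempty, so the graph remains connected. It also retains a vertex in $S(\sigma)$ and a vertex outside $S(\sigma)$, hence a cut edge. By König's theorem, $\Gamma_U$ contains a matching of $\ell$ cut edges. The union of these matchings over all $U$ is a matching, which proves (4.3).

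Since $D\le\log_3(6rt)$ and $3^h>2m/(9\ell)$, inequality (4.3) gives

$$t\ \ge\ \ell\big(L-\log_3(216\,\ell^2t^3)\big).$$

If $t\ge\ell L$, we are done. Otherwise $216\,\ell^2t^3\le216\,\ell^5L^3\le(3kL)^5$, and (4.2) follows. The statement on generic plans follows from Lemma 1. □

Together with Theorem 1, this gives the trade-off between copies and cost.

**Corollary 1** *Fix $k\ge2$ and let $m/r\to\infty$. Among hypergraphs with at most $m$ domains and hypertree width at most $k$, the largest exponent for multiplicity $r$ lies between*

$$(k-1-o(1))\log_3\frac mr\qquad\text{and}\qquad(k+o(1))\log_2\frac mr.$$

*The largest generic exponent satisfies the same bounds with $r=1$.*

For $k=2$, the example is a tree of factors with at most five variables each, plus the single factor $\phi_0$. With $N=m^2$ the input has size polynomial in $m$, and every generic plan produces $m^{\Omega(\log m)}$ tuples.

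### 4.4 Fractional Hypertree Width

With fractional covers, each of the logarithmically many cuts can itself be made logarithmically expensive. Let $n$ denote the number of variables plus the number of domains.

**Theorem 3** *For all integers $\kappa,h\ge1$, there is a hypergraph with fractional hypertree width at most $6\kappa+1$ and $n\le54\kappa^2h\,192^h$ with the following property. For every $N\ge n$, it carries a globally consistent knowledgebase of relations of size at most $N$ on which every generic plan for $\emptyset$ costs at least*

$$(N/n)^{\kappa h\left(h-\log_3(48\kappa^3h^5)\right)}.\tag{4.4}$$

*Proof.* Put $\ell=6\kappa h$ and divide each group into $\kappa$ blocks of $6h$ indices. Introduce a link $X_{i,I}$ for every ordered pair $(u,v)$ of adjacent nodes, every $i\in F_u$ and every $5h$-element subset $I$ of a block of $F_v$. It occurs in $s_i$ and in all $s_j$ with $j\in I$. Any two indices in adjacent groups share a link, so this is an $(h,\ell)$-hypergraph.

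We have $|F|+1\le9\kappa h3^h$, and there are at most $4\kappa\,64^h|F|$ links. Hence

$$n\le9\kappa h3^h(2+4\kappa\,64^h)\le54\kappa^2h\,192^h.$$

Let $\lambda(v)$ consist of $s_0$ and the links of the edges at $v$. These labels form a covering join tree. To cover $\lambda(v)$, give weight one to $s_0$ and weight $1/(5h)$ to every index in the groups of $v$ and its at most four neighbors. Each link $X_{i,I}$ of the label receives weight one from $I$. The total weight is at most $1+5\ell/(5h)=6\kappa+1$.

We use the relations (4.1) with $q=\lceil N/n\rceil$. Let $\tau$ be generic. By Lemma 1, every factor occurs exactly once. The marked subplans therefore form one path, from the leaf $\phi_0$ to $\tau$.

Call a node $v$ *occupied in $\sigma$* if $|S(\sigma)\cap F_v|>\kappa h$. Along the path, the set of occupied nodes grows from the empty set to all of $T$. By Lemma 5, each step adds at most $8\ell t^2=48\kappa ht^2$ nodes. Apply Lemma 6 with one token per node. We obtain a subplan $\sigma$ and at least $h-\log_3(48\kappa ht^2)$ pairwise disjoint edges $uv$ with $u$ occupied and $v$ not occupied in $\sigma$.

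Consider one such edge. Some block of $F_v$ has at most $h$ members in $S(\sigma)$, so it contains a $5h$-element set $I$ disjoint from $S(\sigma)$. By Lemma 3, the more than $\kappa h$ links $X_{i,I}$ with $i\in S(\sigma)\cap F_u$ lie in $d(\sigma)$. The only factor in $\sigma$ containing $X_{i,I}$ is $\phi_i$. The links chosen for all these edges have distinct indices $i$, so together they are independent in $\sigma$. Hence

$$t\ \ge\ \kappa h\big(h-\log_3(48\kappa ht^2)\big).$$

Either $t\ge\kappa h^2$, or $48\kappa ht^2\le48\kappa^3h^5$. In both cases Lemma 4 gives (4.4). □

**Corollary 2** *Fix an integer $k\ge7$ and let $n$ be sufficiently large. Among hypergraphs of fractional hypertree width at most $k$ with at most $n$ variables and domains in total, the largest generic exponent lies between*

$$\tfrac1{700}\,k(\log_2n)^2\qquad\text{and}\qquad3k(\log_2n)^2.$$

*Proof.* For the lower bound, take $\kappa=\lfloor(k-1)/6\rfloor\ge k/12$ and the largest $h$ with $54\kappa^2h\,192^h\le n$. Then $h\sim\log_2n/\log_2192$, and the exponent in (4.4) is $(1-o(1))\kappa h^2$. It remains to note that $12(\log_2192)^2<700$.

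For the upper bound, a fractional cover of weight $k$ of at most $n$ variables yields an integral cover by at most $k(1+\ln n)$ domains (Lovász, 1975). This bounds the generalized hypertree width. The hypertree width is at most three times the generalized hypertree width plus one (Adler *et al.*, 2007). Theorem 1 with $r=1$ now bounds the exponent by

$$\big(3k(1+\ln n)+1\big)\big(\log_2(1+n)+3\big)=(3\ln2+o(1))\,k(\log_2n)^2.$$

This is below $3k(\log_2n)^2$ for large $n$. □

## 5 Conclusion

Filling the nodes of a covering join tree is unnecessary for correctness, but for sparse valuations it can decide whether the cost is polynomial. No generic plan has the polynomial guarantee of the database methods, even at hypertree width two. The worst-case loss in the exponent is a factor of order $\log m$ for fixed hypertree width at least two, and of order $\log^2n$ for fixed fractional hypertree width at least seven. The descent algorithm attains both orders using only the axioms of (Pouly *et al.*, 2011).

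The lower bounds concern plans whose intermediate results are stored as lists of tuples. They do not cover compressed representations or algorithms that branch on the values of variables. Two questions remain open: the exact constant in Corollary 1, and the smallest fractional hypertree width at which the second logarithm appears.

## References

Abo Khamis, M., Ngo, H. Q., & Rudra, A. 2016. FAQ: Questions Asked Frequently. *Pages 13–28 of: Proceedings of PODS '16.*

Adler, I., Gottlob, G., & Grohe, M. 2007. Hypertree width and related hypergraph invariants. *European J. Combin.*, **28**(8), 2167–2181.

Atserias, A., Grohe, M., & Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.*, **42**(4), 1737–1767.

Chandra, A. K., & Merlin, P. M. 1977. Optimal implementation of conjunctive queries in relational data bases. *Pages 77–90 of: Proceedings of STOC '77.*

Ellis, J. A., Sudborough, I. H., & Turner, J. S. 1994. The vertex separation and search number of a graph. *Information and Computation*, **113**(1), 50–79.

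Ganian, R., Ordyniak, S., & Szeider, S. 2019. *A Join-Based Hybrid Parameter for Constraint Satisfaction.* arXiv:1907.12335.

Gottlob, G., Leone, N., & Scarcello, F. 2002. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.*, **64**, 579–627.

Grohe, M., & Marx, D. 2014. Constraint solving via fractional edge covers. *ACM Trans. Algorithms*, **11**(1).

Huang, Z., & Wu, E. 2022. *Calibration: A Simple Trick for Wide-table Delta Analytics.* arXiv:2210.03851.

Jiang, Z., Wang, Q., & Koch, C. 2026. Succinct Structure Representations for Efficient Query Optimization. *Proc. ACM Manag. Data*, **4**(3), Article 240.

Korach, E., & Solel, N. 1993. Tree-width, path-width, and cutwidth. *Discrete Appl. Math.*, **43**, 97–101.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Math.*, **13**, 383–390.

Parsons, T. D. 1978. Pursuit-evasion in a graph. *Pages 426–441 of: Theory and Applications of Graphs.* Springer.

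Pouly, M., Schneuwly, C., & Kohlas, J. 2011. *Generic Local Computation.* Tech. rept., University of Luxembourg.

Shenoy, P. P., & Shafer, G. 1990. Axioms for probability and belief-function propagation. *Pages 169–198 of: Uncertainty in Artificial Intelligence 4.* Elsevier.
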